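Claude

*Autonomous unpublished manuscript*

Research article

# A short proof of the convergence rate of B-spline estimators in varying coefficient models with correlated errors

**Abstract:** Liu and Yin showed that the generalized least squares spline estimator in a varying coefficient model has squared $L_2$ error $O_p(K/n+K^{-2d})$ when $K^3/n\to0$. Here $K$ is the spline dimension and $d$ is the smoothness of the coefficients. Their proof imports an eigenvalue theorem for a random Gram matrix of growing size. We replace that theorem by one integration by parts and the variance bound for a sample mean, after which the rate follows from the normal equations. As in the original proof, the design is $\alpha$-mixing and nondegenerate, the knots are regular, and the error covariance is taken conditionally on the whole design matrix. The original condition on conditional densities is not needed. We also bound the error when the covariance matrix is estimated, and show that consistency of the estimate alone does not preserve the rate.

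**Keywords:** varying coefficient models; regression splines; generalized least squares; strong mixing; integration by parts

**Mathematics Subject Classification:** 62G08, 62G20, 62M10

## 1. Introduction

In many time series, the effect of a regressor changes with the state of the system. The varying coefficient model of Hastie and Tibshirani [1] describes such changes while requiring only one-dimensional smoothing. This paper concerns the model

$$Y_t=\mathbf X_t^\top\boldsymbol\beta(U_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $\mathbf X_t\in\mathbb R^p$, $U_t\in[a,b]$, and $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^\top$ is an unknown smooth function. The entries of $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ may be correlated.

Chen and Tsay [2] studied the autoregressive version of (1.1), and Cai et al. [3] developed local linear estimation for mixing data. Spline estimators were analyzed by Huang and Shen [4], Xue and Yang [5] and Lai et al. [6]. Montoril et al. [7] allowed correlated errors. Liu and Yin [8, Theorem 3.1] extended the rate in [6] to generalized least squares.

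The main difficulty in such results is to show that a spline which is small at the observations is small in $L_2$. This is usually expressed as an eigenvalue bound for a random Gram matrix whose size grows with $n$. Newey [9] obtained bounds of this kind from second moments of the entries for independent data. Chen and Christensen [10] used a matrix exponential inequality for $\beta$-mixing data. Liu and Yin quote the bound they need from [6].

We prove the required inequality directly. Integration by parts separates the spline from the data, which then enter only through a centered $p\times p$ empirical distribution function. The $L_2$ norm of this function is $O_p(n^{-1/2})$ by Fubini's theorem, and the spline contributes a deterministic factor $K^{3/2}$. The product tends to zero under the hypothesis $K^3/n\to0$ of [8].

Integration by parts against an empirical distribution function is a classical device. It underlies Koksma's inequality [11] and its $L_2$ form, due to Zaremba [12]. The closest statistical precedents are Agarwal and Studden [13] and Zhou et al. [14], who control scalar regression splines through the uniform distance between the empirical and limiting design distributions. Eggermont and LaRiccia [15] use related bounds for smoothing splines with independent data. Our observation is that the $L_2$ distance suffices for the theorem of [8]. With this distance, dependence and unbounded regressors are handled by a single covariance inequality.

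Section 2 defines the estimators, and Section 3 states the assumptions and results. Section 4 gives examples that delimit them. Section 5 compares the proof with earlier ones, and Section 6 concludes. The proofs are in the Appendix.

## 2. Estimation method

Fix $p$ and the spline order $r$, and take nonrandom knots $a=\xi_0<\dots<\xi_{M+1}=b$. Let $S_{r,M}$ consist of the $C^{r-2}$ functions that are polynomials of degree less than $r$ on each knot interval. Its dimension is $K=M+r$. Its normalized B-splines $B_1,\dots,B_K$ are nonnegative and sum to one, and each is supported on at most $r$ knot intervals.

Put $\mathcal G=(S_{r,M})^p$. For $\mathbf g:[a,b]\to\mathbb R^p$, write

$$T\mathbf g=\big(\mathbf X_1^\top\mathbf g(U_1),\dots,\mathbf X_n^\top\mathbf g(U_n)\big)^\top,$$

so that (1.1) reads $\mathbf Y=T\boldsymbol\beta+\boldsymbol\epsilon$. The space $T\mathcal G$ is the column space of the $n\times pK$ design matrix $\mathbf Z$ with entries $X_{tj}B_k(U_t)$. Let $\Pi$ be the Euclidean orthogonal projection onto this space.

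Given the error covariance matrix $\mathbf V$, the estimator $\hat{\boldsymbol\beta}$ is any measurable minimizer of

$$(\mathbf Y-T\mathbf g)^\top\mathbf V^{-1}(\mathbf Y-T\mathbf g),\qquad \mathbf g\in\mathcal G. \tag{2.1}$$

This is the estimator of [8], written without coordinates. Replacing $\mathbf V$ by a symmetric positive definite estimate $\hat{\mathbf V}$ gives the two-stage estimator $\bar{\boldsymbol\beta}$.

## 3. Asymptotic property

Throughout, $A\lesssim B$ means $A\le CB$ for a nonrandom constant $C$ independent of $n$ and $K$, and $A\asymp B$ means $A\lesssim B\lesssim A$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $[a,b]$.

### 3.1. Assumptions

**(H1)** $\mathbb E(\boldsymbol\epsilon\boldsymbol\epsilon^\top\mid\mathcal F_n)=\mathbf V$ for some $\sigma$-field $\mathcal F_n\supseteq\sigma(\mathbf Z)$. The eigenvalues of $\mathbf V$ lie in a fixed compact subset of $(0,\infty)$.

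**(H2)** $U_t$ has a density that is bounded away from zero on $[a,b]$.

**(H3)** The smallest eigenvalue of $\mathbb E(\mathbf X_t\mathbf X_t^\top\mid U_t=u)$ is bounded away from zero on $[a,b]$.

**(H4)** For some $d=m+s$, with an integer $m\ge0$ and $0<s\le1$, each $\beta_j^{(m)}$ is Hölder continuous with exponent $s$. Moreover, $r\ge\max(2,d)$.

**(H5)** The process $(\mathbf X_t,U_t)$ is strictly stationary, with strong mixing coefficients $\alpha(l)$. For some $\delta>2$, we have $\mathbb E|\mathbf X_1|^{2\delta}<\infty$ and $\sum_{l\ge1}\alpha(l)^{1-2/\delta}<\infty$.

**(H6)** Every knot interval has length $\lesssim1/K$, and one of the following holds:

- (a) every knot interval has length $\asymp1/K$, as for equally spaced knots;
- (b) $\sum_k\gamma_k^2\lesssim K\|\sum_k\gamma_kB_k\|_2^2$ for all real $\gamma_1,\dots,\gamma_K$.

**Remark 1.** These assumptions follow from conditions (C1)–(C7) and the spline conventions of [8], as they are used in the proof there. Three points that are implicit in [8] are explicit here.

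First, the covariance is initially written in [8] as conditional on $(\mathbf X_t,U_t)$, but equation (A.1) of [8] conditions on all of $\mathbf Z$. This is (H1), and Example 4.3 shows that conditioning on one observation at a time is insufficient. In both papers, this requirement will generally fail when the regressors include lagged responses.

Second, "bounded density" in (C2) must include a lower bound. Indeed, Lemma 1 of [8] and (C3) give $1/K\lesssim\mathbb P(U_1\in\operatorname{supp}B_k)$ for all $k$, which forces (H2) by Lebesgue differentiation. See also Example 4.2.

Third, regularity of the knots enters [8] through its bound on the support lengths and its inequality (A.5). These give (H6) with alternative (b). We include (b) to cover every knot sequence allowed by that proof.

### 3.2. Theoretical result

**Theorem 3.1:** Under (H1)–(H6), there is a constant $C$ such that, for all $x>0$,

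$$\mathbb P\Big\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2>x\big(K/n+K^{-2d}\big)\Big\}\le C\Big(\frac1x+\frac{K^3}{n}\Big). \tag{3.1}$$

In particular, if $K^3/n\to0$, then

$$\|\hat\beta_j-\beta_j\|_2^2=O_p(K/n+K^{-2d}),\qquad 1\le j\le p.$$

This contains Theorem 3.1 of [8]. For $d>1$, the choice $K\asymp n^{1/(2d+1)}$ is admissible and gives the rate $n^{-2d/(2d+1)}$.

**Theorem 3.2:** Suppose that (H1)–(H6) hold, $K^3/n\to0$, and $\|\hat{\mathbf V}-\mathbf V\|_{\rm op}=o_p(1)$. Then

$$\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|_2^2=O_p\big(K/n+K^{-2d}+\|\hat{\mathbf V}-\mathbf V\|_{\rm op}^2\big). \tag{3.2}$$

The last term may be omitted in either of the following cases:

- (i) $\hat{\mathbf V}$ is independent of $(\boldsymbol\epsilon,\mathcal F_n)$;
- (ii) $\hat{\mathbf V}^{-1}=\sum_{i=1}^q\hat\theta_i\mathbf A_i$, where $q$ is fixed, $\hat\theta_i=O_p(1)$, and the $\mathbf A_i$ are nonrandom with $\|\mathbf A_i\|_{\rm op}\lesssim1$.

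**Remark 2.** Theorem 3.2 of [8] asserts (3.2) without the last term for every consistent $\hat{\mathbf V}$. Example 4.1 shows that this is false in that generality. Case (i) covers an independent training sample. Case (ii) covers AR(1) errors with consistently estimated parameters, because the inverse covariance matrix is then a linear combination of three fixed tridiagonal matrices.

## 4. Examples

The examples are not used in the proofs. In each of them, $p=1$, $[a,b]=[0,1]$, $\beta=0$, $d=1$ and $r=2$. The knots are equally spaced and $K\asymp n^{1/4}$. The rate in Theorem 3.1 then corresponds to an $L_2$ error of $O_p(n^{-1/4})$.

**Example 4.1.** Let $X_t=1$. Let the $U_t$ be uniform and the $\epsilon_t$ standard normal, all independent. The assumptions of both papers hold with $\mathbf V=\mathbf I$. For large $n$, put

$$\mathbf e=(\mathbf I-\Pi)\mathbf Y,\qquad \mathbf z=\mathbf e/|\mathbf e|,\qquad \mathbf w=n^{-1/2}(1,\dots,1)^\top,\qquad \eta=1/\log n,$$

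and define

$$\hat{\mathbf V}^{-1}=\mathbf I+\eta(\mathbf w\mathbf z^\top+\mathbf z\mathbf w^\top).$$

Since $\Pi\mathbf w=\mathbf w$ and $\Pi\mathbf z=0$, this matrix has two eigenvalues $1\pm\eta$, and the others equal $1$. Thus $\hat{\mathbf V}-\mathbf V\to0$ in both the spectral and the Frobenius norm.

The normal equations $\Pi\hat{\mathbf V}^{-1}(\mathbf Y-T\bar\beta)=0$ give $T\bar\beta=\Pi\mathbf Y+\eta|\mathbf e|\mathbf w$. By (A.5) below, $T$ is injective on $\mathcal G$ with probability tending to one, and then

$$\bar\beta=\hat\beta+\eta|\mathbf e|/\sqrt n.$$

Here $|\mathbf e|^2=|\boldsymbol\epsilon|^2-|\Pi\boldsymbol\epsilon|^2=n(1+o_p(1))$ and $\|\hat\beta\|_2=O_p(n^{-1/4})$. Hence $(\log n)\|\bar\beta-\beta\|_2\to1$ in probability. The last term of (3.2) is therefore attained.

**Example 4.2.** In the model of Example 4.1, give $U_t$ the bounded density proportional to $e^{-1/u}$ on $(0,1]$. The probability that some observation falls in $\operatorname{supp}B_1=[0,\xi_1]$ is $\lesssim ne^{-1/\xi_1}\to0$. When none does, any multiple of $B_1$ can be added to a minimizer of (2.1). So an upper bound on the density cannot replace (H2).

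**Example 4.3.** Let the $U_t$ be uniform and the $e_t$ standard normal, all independent. Let $\epsilon_t=\phi\epsilon_{t-1}+e_t$ be stationary, with $0<\phi<1$ and covariance matrix $\mathbf V$. Put $X_t=\operatorname{sign}(e_{t+1})$. The process is geometrically mixing, and $\mathbb E(\epsilon_t\mid X_t,U_t)=0$. Reversing the signs of all the innovations shows that $\mathbb E(\boldsymbol\epsilon\boldsymbol\epsilon^\top\mid X_t,U_t)=\mathbf V$ for each single $t$.

Put $\mathbf x=(X_1,\dots,X_n)^\top\in T\mathcal G$. For $1<t<n$ we have $(\mathbf V^{-1}\boldsymbol\epsilon)_t=e_t-\phi e_{t+1}$. The normal equations and the law of large numbers give

$$n^{-1}\mathbf x^\top\mathbf V^{-1}T\hat\beta=n^{-1}\mathbf x^\top\mathbf V^{-1}\boldsymbol\epsilon\ \xrightarrow{\ p\ }\ -\phi\,\mathbb E|e_1|\ne0.$$

By Lemma 1 below, the left side is $O_p(1)\|\hat\beta\|_2$. Hence $\hat\beta$ is inconsistent.

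## 5. Discussion

The proof in [8] has three lemmas. The first, which carries all the work on the dependent design, is quoted from [6]. The proof here has one lemma and proves it. Its only outside inputs are Davydov's covariance inequality and the spline approximation theorem that [8] also uses.

The Gram matrix approach requires a basis, an eigenvalue bound for the population matrix, and a deviation bound for a random matrix of growing size. For the usual knots (H6a), none of these steps occurs here. The only random object in Lemma 1 is then independent of the choice of $K$ and of the knots. Since no variance has to be localized to a knot interval, the conditional density assumption (C4) of [8] and the factor $l^c$ in its mixing condition (C6) are unnecessary.

Adapting the approach of [13,14] would require a rate for the supremum of a dependent empirical process with unbounded weights. The $L_2$ norm needs only the variance at each fixed point. No truncation, blocking, chaining or exponential inequality is involved.

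The remaining step is the standard projection and trace calculation for least squares. We use the unweighted projection, so that one inequality serves both theorems.

The method relies on $U_t$ being scalar and on $K^3/n\to0$, both of which are assumed in [8]. Larger values of $K$ can be treated under other dependence conditions by the tools of [10].

## 6. Conclusions

Under the hypotheses used in its original proof, the convergence theorem of Liu and Yin follows from one integration by parts, a variance bound and the normal equations. For a covariance estimate that is consistent in spectral norm, the same argument adds the term $\|\hat{\mathbf V}-\mathbf V\|_{\rm op}^2$, which cannot be removed in general.

## Appendix

### A. Proof of the main results

**Notation:** We write $\mathbb 1(\cdot)$ for an indicator and $\|\zeta\|_{L^\delta}=(\mathbb E|\zeta|^\delta)^{1/\delta}$. Two classical facts are used.

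*Covariance inequality* (Davydov [16]). If $\delta>2$ and the $\sigma$-fields generated by real random variables $\zeta$ and $\zeta'$ have strong mixing coefficient at most $\alpha$, then

$$|\operatorname{Cov}(\zeta,\zeta')|\le12\,\alpha^{1-2/\delta}\|\zeta\|_{L^\delta}\|\zeta'\|_{L^\delta}.$$

*Spline approximation* (de Boor [17, Chapter XII]). Let $h$ be the largest knot spacing. If $\psi\in C^m[a,b]$ and $m<r$, then some $\psi^*\in S_{r,M}$ satisfies

$$\|\psi-\psi^*\|_\infty\le C_r\,h^m\sup_{|u-v|\le h}|\psi^{(m)}(u)-\psi^{(m)}(v)|.$$

**Lemma 1.** Let $r\ge2$ and assume (H5) and (H6). There is a random variable $\Delta_n\ge0$ with $\mathbb E\Delta_n^2\lesssim K^3/n$ such that, simultaneously for all $\mathbf g\in\mathcal G$,

$$\Big|\,n^{-1}|T\mathbf g|^2-\mathbb E\{\mathbf X_1^\top\mathbf g(U_1)\}^2\Big|\le\Delta_n\|\mathbf g\|_2^2.$$

*Proof.* Define the $p\times p$ matrices

$$\mathbf F(u)=\frac1n\sum_{t=1}^n\mathbf X_t\mathbf X_t^\top\mathbb 1(U_t\ge u),\qquad \mathbf D(u)=\mathbf F(u)-\mathbb E\mathbf F(u).$$

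Each entry of $\mathbf F(u)$ is the sample mean of a stationary sequence whose $t$-th term is a function of $(\mathbf X_t,U_t)$ bounded in absolute value by $|\mathbf X_t|^2$. The covariance inequality and (H5) give, uniformly in $u$,

$$\mathbb E|\mathbf D(u)|^2\le\frac{p^2}{n}\big(\mathbb E|\mathbf X_1|^{2\delta}\big)^{2/\delta}\Big(1+24\sum_{l\ge1}\alpha(l)^{1-2/\delta}\Big)\lesssim\frac1n. \tag{A.1}$$

Every $\mathbf g\in\mathcal G$ is continuous and piecewise polynomial, so

$$\{\mathbf X_t^\top\mathbf g(U_t)\}^2=\{\mathbf X_t^\top\mathbf g(a)\}^2+2\int_a^b\mathbf g'(u)^\top\mathbf X_t\mathbf X_t^\top\mathbf g(u)\,\mathbb 1(U_t\ge u)\,du.$$

Averaging over $t$ and subtracting the expectation yields

$$n^{-1}|T\mathbf g|^2-\mathbb E\{\mathbf X_1^\top\mathbf g(U_1)\}^2=\mathbf g(a)^\top\mathbf D(a)\mathbf g(a)+2\int_a^b\mathbf g'(u)^\top\mathbf D(u)\mathbf g(u)\,du. \tag{A.2}$$

On a knot interval $I$ of length $h_I$,

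$$\sup_I|\mathbf g|+h_I\sup_I|\mathbf g'|\lesssim\Big(\frac1{h_I}\int_I|\mathbf g|^2\Big)^{1/2}. \tag{A.3}$$

Indeed, after $I$ is rescaled to $[0,1]$, both sides are norms on the fixed finite-dimensional space of $\mathbb R^p$-valued polynomials of degree less than $r$.

Under (H6a), this gives $\|\mathbf g\|_\infty\lesssim K^{1/2}\|\mathbf g\|_2$ and $\|\mathbf g'\|_\infty\lesssim K^{3/2}\|\mathbf g\|_2$. By the Cauchy–Schwarz inequality, the absolute value of (A.2) is at most

$$\|\mathbf g\|_\infty^2|\mathbf D(a)|+2\|\mathbf g'\|_\infty\|\mathbf D\|_2\|\mathbf g\|_2\le CK^{3/2}\big(|\mathbf D(a)|+\|\mathbf D\|_2\big)\|\mathbf g\|_2^2.$$

Take $\Delta_n$ to be the coefficient of $\|\mathbf g\|_2^2$ on the right. Then $\mathbb E\Delta_n^2\lesssim K^3/n$ by (A.1) and Fubini's theorem.

Under (H6b), only this last estimate changes. Write $\mathbf g=\sum_k\boldsymbol\gamma_kB_k$. On each $I$, the values of $\mathbf g$ are convex combinations of those $\boldsymbol\gamma_k$ for which $I\subseteq\operatorname{supp}B_k$. Hence

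$$\sum_I\sup_I|\mathbf g|^2\le r\sum_k|\boldsymbol\gamma_k|^2\lesssim K\|\mathbf g\|_2^2.$$

Also, (A.3) gives $\sup_I|\mathbf g'|\lesssim h_I^{-1}\sup_I|\mathbf g|$. By (A.2), we may therefore take

$$\Delta_n=CK\Big(|\mathbf D(a)|+\max_I\frac1{h_I}\int_I|\mathbf D|\Big).$$

Each of the at most $K$ averages has second moment $\lesssim1/n$ by (A.1) and Jensen's inequality. Bounding the squared maximum by the sum of squares gives $\mathbb E\Delta_n^2\lesssim K^3/n$. $\square$

**Proof of Theorem 3.1.**

By (H2) and (H3), there is a constant $c>0$ such that

$$\mathbb E\{\mathbf X_1^\top\mathbf g(U_1)\}^2\ge2c\|\mathbf g\|_2^2\qquad\text{for all }\mathbf g\in\mathcal G. \tag{A.4}$$

Let $\Omega_n=\{\Delta_n\le c\}$. Lemma 1 and Markov's inequality give $\mathbb P(\Omega_n^c)\lesssim K^3/n$, and on $\Omega_n$,

$$c\|\mathbf g\|_2^2\le n^{-1}|T\mathbf g|^2\qquad\text{for all }\mathbf g\in\mathcal G. \tag{A.5}$$

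By (H4), (H6) and spline approximation, there is a nonrandom $\boldsymbol\beta^*\in\mathcal G$ with $\|\boldsymbol\beta-\boldsymbol\beta^*\|_\infty\lesssim K^{-d}$. Put

$$\boldsymbol\rho=T(\boldsymbol\beta-\boldsymbol\beta^*),\qquad \mathbf v=T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*),\qquad \mathbf W=\mathbf V^{-1}.$$

The residual $\mathbf Y-T\hat{\boldsymbol\beta}=\boldsymbol\epsilon+\boldsymbol\rho-\mathbf v$ is $\mathbf W$-orthogonal to $T\mathcal G$, and in particular to $\mathbf v=\Pi\mathbf v$. Therefore

$$|\mathbf v|^2\lesssim\mathbf v^\top\mathbf W\mathbf v=\mathbf v^\top(\Pi\mathbf W\boldsymbol\epsilon+\mathbf W\boldsymbol\rho)\lesssim|\mathbf v|\big(|\Pi\mathbf W\boldsymbol\epsilon|+|\boldsymbol\rho|\big).$$

Combining this with (A.5) for $\mathbf g=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$ shows that, on $\Omega_n$,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\lesssim n^{-1}|\Pi\mathbf W\boldsymbol\epsilon|^2+n^{-1}|\boldsymbol\rho|^2+K^{-2d}. \tag{A.6}$$

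Now $n^{-1}\mathbb E|\boldsymbol\rho|^2\le\mathbb E|\mathbf X_1|^2\,\|\boldsymbol\beta-\boldsymbol\beta^*\|_\infty^2\lesssim K^{-2d}$. The matrices $\Pi$ and $\mathbf W$ are $\mathcal F_n$-measurable, and $\Pi$ has rank at most $pK$. Thus (H1) gives

$$\mathbb E\big(|\Pi\mathbf W\boldsymbol\epsilon|^2\mid\mathcal F_n\big)=\operatorname{tr}(\Pi\mathbf W\mathbf V\mathbf W^\top\Pi)\le pK\|\mathbf W\|_{\rm op}^2\|\mathbf V\|_{\rm op}\lesssim K. \tag{A.7}$$

The right side of (A.6) therefore has expectation $\lesssim K/n+K^{-2d}$. Markov's inequality and the bound on $\mathbb P(\Omega_n^c)$ prove (3.1). $\square$

**Proof of Theorem 3.2.**

With probability tending to one, the eigenvalues of $\hat{\mathbf V}$ lie in a fixed compact subset of $(0,\infty)$. The derivation of (A.6) was pathwise and used only such eigenvalue bounds for $\mathbf W$. On the intersection of this event with $\Omega_n$, inequality (A.6) therefore holds for $\bar{\boldsymbol\beta}$ with $\mathbf W=\hat{\mathbf V}^{-1}$.

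On the same event, the identity $\hat{\mathbf V}^{-1}-\mathbf V^{-1}=\hat{\mathbf V}^{-1}(\mathbf V-\hat{\mathbf V})\mathbf V^{-1}$ gives

$$|\Pi\hat{\mathbf V}^{-1}\boldsymbol\epsilon|\lesssim|\Pi\mathbf V^{-1}\boldsymbol\epsilon|+\|\hat{\mathbf V}-\mathbf V\|_{\rm op}\,|\boldsymbol\epsilon|.$$

The first term is $O_p(K^{1/2})$ by (A.7), and $\mathbb E|\boldsymbol\epsilon|^2=\mathbb E\operatorname{tr}\mathbf V\lesssim n$. This proves (3.2).

In case (i), adjoining $\hat{\mathbf V}$ to $\mathcal F_n$ preserves (H1). So (A.7) applies directly to $\mathbf W=\hat{\mathbf V}^{-1}$ on the event that the eigenvalue bounds hold. In case (ii), apply (A.7) to each $\mathbf W=\mathbf A_i$ and use

$$|\Pi\hat{\mathbf V}^{-1}\boldsymbol\epsilon|\le\sum_{i=1}^q|\hat\theta_i|\,|\Pi\mathbf A_i\boldsymbol\epsilon|.$$

In both cases $|\Pi\hat{\mathbf V}^{-1}\boldsymbol\epsilon|^2=O_p(K)$, and (A.6) gives the rate $O_p(K/n+K^{-2d})$. $\square$
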